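\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\V}{\mathbb V}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathfrak f}

\begin{document}
\frenchspacing

\title[A closed string under a moving load]
{Asymptotic control theory for a closed string under a moving load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A closed string with unit wave speed is controlled by a bounded point load that travels along it at a constant speed $c$,
$|c|<1$. For an initial state of fixed shape and large amplitude, we compute to leading order the least time needed to
remove all but a vanishing fraction of the energy, and the time that dry friction at the load takes to do so. For friction
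opposing the velocity of the string, the two times agree for all shapes if and only if $(1+|c|)/(1-|c|)$ is an integer.
Whenever the first time is finite, their ratio is at most an explicit constant $\kappa_*\approx1.135$, which is sharp at
every irrational speed. We also find the sharp ratio at each rational speed, and for a one-parameter family of friction laws.
\end{abstract}

\maketitle

\section{Introduction}

Far from the target, a minimum-time problem for an oscillating system is governed by the limit shape of its reachable sets.
Steepest descent with respect to this shape gives a generalized dry friction, which as a rule depends on the whole state
of the system~\cite{FOosc}. Fedorov and Ovseevich~\cite{FO} found that for a closed string loaded at a fixed point the answer
is much simpler. Ordinary dry friction, which knows only the velocity at the load, stops the string in asymptotically
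minimal time. Lokutsievskiy and Ovseevich~\cite{LO} then solved the asymptotic problem in which the final position is
prescribed too.

A fixed load acts only on the even part of the string. The simplest way to reach the odd part is to let the load travel
along the string. We ask whether dry friction is then still optimal and, if it is not, how much time it loses.

\subsection{Problem statement}

Let $\T=\R/\Z$ and $|c|<1$. We study the system
\begin{equation}\label{string}
 f_{tt}=f_{xx}+u(t)\,\delta(x-ct),\qquad x\in\T,\quad |u|\le1 .
\end{equation}
A state is a pair $\F=(f_0,f_1)=(f,f_t)$ of finite energy $\frac12\int(f_x^2+f_t^2)\,dx$, with $f_0$ taken modulo constants.
No parity is assumed. For a parameter $|\nu|<1$, the dry-friction control is
\begin{equation}\label{friction}
 u(t)\in-\sign\,(f_t+\nu f_x)(ct,t),\qquad \sign0=[-1,1].
\end{equation}
As in Ref.~\cite{FO}, the value at the load is the mean of the two one-sided values. The main case is $\nu=0$, where the
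force opposes the velocity of the string. For $\nu=c$ it opposes the velocity $\frac d{dt}f(ct,t)$ of the point of contact.

Denote by $\rho(\F)\in[0,\infty]$ the infimum of those $\tau$ for which admissible controls $u_\lambda$ steer $\lambda\F$,
in time $\lambda\tau$, to a state of energy $o(\lambda^2)$ as $\lambda\to\infty$. Denote by $\theta(\F)$ the same infimum when
the control is (\ref{friction}). Thus $\rho\le\theta$, and the worst loss of time is
\[
 \kappa(c,\nu)=\sup\{\theta(\F)/\rho(\F):\ 0<\rho(\F)<\infty\}.
\]
We call the friction asymptotically optimal if $\kappa(c,\nu)=1$. For rational $c$ we always write the Doppler ratio as
$(1+c)/(1-c)=m/n$, with $m,n$ coprime positive integers. Finally, put
\begin{equation}\label{Lambda}
 \Lambda(A,B)=\int_0^A\!\!\int_0^B\left(1-\frac{B(1-A)}{(1-x)^2}-\frac{A(1-B)}{(1-y)^2}\right)_{\!+}dy\,dx ,
\end{equation}
\begin{equation}\label{kappastar}
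 \kappa_*=1+\sup_{A,B>0,\ A+B\le1}\ \frac{2\Lambda(A,B)}{AB+(1-A)(1-B)} .
\end{equation}

\begin{theorem}\label{main}
Let $|c|<1$ and $|\nu|<1$.
\begin{enumerate}
\item We have $\kappa(c,0)=1$ if and only if $(1+|c|)/(1-|c|)$ is an integer, that is,
$|c|\in\{0,\frac13,\frac12,\frac35,\frac23,\dots\}$.
\item We have $\kappa(c,0)\le\kappa_*$, with equality for every irrational $c$. The constant satisfies
$1.135<\kappa_*\le1.136$.
\item We have $\kappa(c,\nu)=1$ if and only if $c$ is rational and $\frac{1-\nu}n+\frac{1+\nu}m\ge1$. In particular,
$\kappa(c,c)=1$ exactly for $|c|\in\{0,\frac13,\frac12\}$.
\item If $c$ is irrational and $\nu\ne0$, then $\kappa(c,\nu)>\kappa_*$ and $1+2|\nu|\le\kappa(c,\nu)\le3$.
\end{enumerate}
\end{theorem}

The theorem follows from explicit formulas for $\rho$, $\theta$ and $\kappa(c,\nu)$, given in
Theorems~\ref{mintime}, \ref{stop} and~\ref{ratio}.

The closest earlier results are those of Refs.~\cite{FO,LO}, which treat $c=0$. We take from them the use of travelling
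waves and of the limit support function. Controllability by a moving point, with no bound on the force, was studied by
Khapalov~\cite{Kh} and Castro~\cite{Ca}. Circle rotations also arise for several fixed sources~\cite{AS}. After averaging,
our formula for $\rho$ is the classical criterion for a bounded function with given marginals, of the type due to Lorentz,
Gale and Ryser~\cite{Lo,Ga,Ry}.

The main new step is the computation of $\theta$. It is the extinction time of the gradient flow of a seminorm, while $\rho$
is the dual norm. For such flows the inequality $\rho\le\theta$ is known, and so is equality when the flow gives a nonlinear
spectral decomposition~\cite{BBCN}. Here we find $\theta$, and the sharp reverse inequality, in a case where equality
fails. Our flow describes two species of particles on a line that attract each other. A related system, with repulsion
inside each species, was analysed through monotone rearrangements and particle collisions in Refs.~\cite{CDEFS,DES}, and
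we use the same two tools.

\subsection{Structure}

Section~\ref{sec:model} constructs the motion under dry friction. In Section~\ref{sec:shape} we find the limit shape of the
reachable sets and the minimum time. Section~\ref{sec:average} describes the motion at large amplitude, and
Section~\ref{sec:stop} computes its stopping time. The two times are compared in Section~\ref{sec:ratio}, where
Theorem~\ref{main} is proved. Section~\ref{sec:conclusion} concludes. The numerical bounds for $\kappa_*$ are established in
the Appendix.

\section{Restatement of the model and existence of the motion}\label{sec:model}

Put $a=(1-\nu)/2$ and $b=(1+\nu)/2$, so that $a+b=1$. We describe the string by the pair $w=(p,q)$ of travelling waves
\[
 p(t+x,t)=2b\,(f_x+f_t)(x,t),\qquad q(t-x,t)=2a\,(f_x-f_t)(x,t).
\]
Their difference is $2(f_t+\nu f_x)$. Let $X$ and $Y$ be copies of $\T$ carrying uniform measures of total mass $2a$ and
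$2b$. We regard $w$ as an element of the Hilbert space $\V=L_2(X)\oplus L_2(Y)$, whose squared norm is equivalent to the
energy. States of the string correspond exactly to \emph{balanced} pairs, those with $\int_Xp+\int_Yq=0$.

The load traces the line $\ell(t)=((1+c)t,(1-c)t)$ in $X\times Y$, and Eq.~(\ref{string}) becomes
\[
 \partial_tp(\xi,t)=2b\,u\,\delta(\xi-(1+c)t),\qquad \partial_tq(\eta,t)=-2a\,u\,\delta(\eta-(1-c)t).
\]
Fix Borel representatives of the data. The solution is
\begin{equation}\label{solution}
\begin{split}
 p(\xi,t)&=p(\xi,0)+\frac{2b}{1+c}\sum_{0\le t'<t,\ (1+c)t'\equiv\xi}u(t'),\\
 q(\eta,t)&=q(\eta,0)-\frac{2a}{1-c}\sum_{0\le t'<t,\ (1-c)t'\equiv\eta}u(t'),
\end{split}
\end{equation}
where the congruences are modulo $1$.

Write $\nabla w(\xi,\eta)=p(\xi)-q(\eta)$. The waves arriving at the load have difference $v^-(t)=(\nabla w(t))(\ell(t))$.
Replacing each wave by the mean of its values before and after the load, we get
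\[
 v(t)=v^-(t)+\chi u(t),\qquad \chi=\frac b{1+c}+\frac a{1-c}>0 .
\]
The precise meaning of (\ref{friction}) is that $u(t)\in-\sign v(t)$ for almost all $t$.

\begin{lemma}\label{exist}
For any bounded control,
\begin{equation}\label{energy}
 \|w(T)\|^2-\|w(0)\|^2=8ab\int_0^Tu\,v\,dt .
\end{equation}
For each $w\in\V$ there is a unique motion $\Phi_t(w)$, $t\ge0$, under the dry-friction control, and the maps $\Phi_t$ are
$1$-Lipschitz.
\end{lemma}

\begin{proof}
When the load passes through $\xi$, the number $p(\xi)^2$ jumps by $\frac{4bu}{1+c}\bigl(p+\frac{bu}{1+c}\bigr)$, where $p$
is the arriving value. Sum the jumps, integrate over $X$ and substitute $\xi=(1+c)t$. The result is
$8ab\int_0^Tu\,(p+\frac{bu}{1+c})\,dt$. In the same way $q$ contributes $8ab\int_0^Tu\,(-q+\frac{au}{1-c})\,dt$. This proves
(\ref{energy}).

The inclusion $u\in-\sign(v^-+\chi u)$ says that $u$ is the point of $[-1,1]$ nearest to $-v^-/\chi$. By (\ref{solution}),
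$v^-(t)$ involves the control only at times up to $t-1/(1+|c|)$. Hence $u$ is determined uniquely, step by step. Finally,
apply (\ref{energy}) to the difference of two motions, and note that $(u_1-u_2)(v_1-v_2)\le0$.
\end{proof}

For $c=\nu=0$ and even states, $\Phi_t$ is the flow of Ref.~\cite{FO} in travelling coordinates. The last step of the proof
justifies the formal contraction argument in the final appendix of that paper.

\section{The limit shape of reachable sets}\label{sec:shape}

\subsection{The support function}

Let $\Gamma\subset X\times Y$ be the closure of the line $\ell$, with Haar measure $\gamma$ of total mass $4ab$. Then $\nabla$
is a bounded operator from $\V$ to $L_2(\Gamma)$. The first component of $\nabla^*U$ at $\xi$ is $2b$ times the mean of $U$
over the fibre of $\Gamma$ above $\xi$. The second component at $\eta$ is $-2a$ times the mean over the fibre above $\eta$.
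Put
\[
 \Omega=\{\nabla^*U:\ |U|\le1\},\qquad H(\zeta)=\int_\Gamma|\nabla\zeta|\,d\gamma .
\]
The set $\Omega$ is convex and weakly compact, and $H$ is its support function.

By a step function we mean a finite linear combination of indicators of half-open arcs, or of products of such arcs.

\begin{lemma}\label{weyl}
Let $U$ be a step function on $X\times Y$. The control $U(\ell(t))$, applied during $[t_0,t_0+T)$, changes $w$ by
$T\nabla^*U+o(T)$ as $T\to\infty$. The error is in the supremum norm and is uniform in $t_0$.
\end{lemma}

\begin{proof}
The increment of $p(\xi)$ is $\frac{2b}{1+c}\sum_iU\bigl(\xi,\frac{1-c}{1+c}(\xi+i)\bigr)$, where $i$ runs over $(1+c)T+O(1)$
consecutive integers. The second argument follows an orbit of a rotation. If $c$ is rational, this orbit runs periodically
through the fibre above $\xi$. If $c$ is irrational, it is equidistributed in $Y$, uniformly in its initial point. There are
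only finitely many different functions $U(\xi,\cdot)$, so the claim for $p$ follows. The same argument applies to $q$.
\end{proof}

\begin{lemma}\label{gauge}
If $w$ represents $\F$, then $\rho(\F)$ is the infimum of those $\tau>0$ for which $w\in\tau\Omega$, that is,
\begin{equation}\label{dual}
 \langle w,\zeta\rangle\le\tau H(\zeta)\quad\mbox{for all }\zeta\in\V .
\end{equation}
\end{lemma}

\begin{proof}
For continuous $\zeta$ and any admissible control, (\ref{solution}) and the equidistribution of $\ell$ in $\Gamma$ give
\[
 |\langle w(T)-w(0),\zeta\rangle|=4ab\left|\int_0^Tu(t)\nabla\zeta(\ell(t))\,dt\right|\le TH(\zeta)+o(T).
\]
If $w(0)=\lambda w$ and $\|w(\lambda\tau)\|=o(\lambda)$, we obtain (\ref{dual}) for continuous $\zeta$, hence for all $\zeta$.

Conversely, let $w=\tau\nabla^*U$ with $|U|\le1$. Choose step functions $U_i\to U$ in $L_2(\Gamma)$ with $|U_i|\le1$. By
Lemma~\ref{weyl}, the control $-U_i(\ell(t))$ steers $\lambda w$ in time $\lambda\tau$ to
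$\lambda\tau\nabla^*(U-U_i)+o(\lambda)$. It remains to let $i$ grow slowly enough with $\lambda$.
\end{proof}

\subsection{Blocks and the minimum time}

If $c$ is irrational, then $\Gamma=X\times Y$ with the product measure. We then say that the string has one \emph{block},
$(X,Y)$.

If $c$ is rational, then $\Gamma=\{n\xi\equiv m\eta\}$ is the disjoint union of the sets $X_\omega\times Y_\omega$,
$0\le\omega<1$, where
\[
 X_\omega=\{(\omega+i)/n:\ 0\le i<n\},\qquad Y_\omega=\{(\omega+j)/m:\ 0\le j<m\}.
\]
The blocks are now the pairs $(X_\omega,Y_\omega)$. We give them uniform measures of total mass $2a$ and $2b$, and we give
$X_\omega\times Y_\omega$ the product measure.

The scalar product, $\nabla$, $H$ and the notion of a balanced pair make sense on each block. We define $\rho$ on a block by
(\ref{dual}). For rational $c$, the scalar product and $H$ on $\V$ are the integrals over $\omega$ of their block versions.

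For a pair $w=(p,q)$ on a block, let $\hat p$ and $\hat q$ be the nonincreasing rearrangements of $p$ and $q$, placed on the
centred intervals $(-a,a)$ and $(-b,b)$. For $|s|\le a$ and $|r|\le b$ put
\begin{gather*}
 M_{s,r}(w)=\int_{-a}^s\hat p\,dx+\int_{-b}^r\hat q\,dy,\\
 N_{s,r}=(a+s)(b-r)+(a-s)(b+r)=2(ab-sr).
\end{gather*}
We have $N_{s,r}>0$ except at the points $\pm(a,b)$, which are omitted from all suprema below.

\begin{theorem}\label{mintime}
On a block, $\rho(w)$ is finite if and only if $w$ is balanced and bounded, and then
\begin{equation}\label{rho}
 \rho(w)=\sup_{s,r}\ M_{s,r}(w)/N_{s,r}.
\end{equation}
For irrational $c$ this number is $\rho(\F)$. For rational $c$, $\rho(\F)$ is the essential supremum over $\omega$ of the
values on the blocks.
\end{theorem}

\begin{proof}
Every element of $\Omega$ is balanced and bounded. Let $w$ have these properties, and let $\zeta=(\varphi,\psi)$ be bounded.
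With $\zeta_z=(1_{\varphi>z},1_{\psi>z})$ we have
\[
 \langle w,\zeta\rangle=\int_\R\langle w,\zeta_z\rangle\,dz,\qquad H(\zeta)=\int_\R H(\zeta_z)\,dz .
\]
So it suffices to test (\ref{dual}) on indicators. For two sets of measures $a+s$ and $b+r$ we have $H(\zeta)=N_{s,r}$, and the
largest value of $\langle w,\zeta\rangle$ is $M_{s,r}$. On a finite block only a grid of points $(s,r)$ arises in this way.
This makes no difference, since $\tau N-M$ is affine in each variable on each cell of the grid. Thus (\ref{rho}) holds.

To see that it is finite, write $a+s=2ax$ and $b+r=2by$. Balance gives $|M|\le2\|w\|_\infty\min(x+y,2-x-y)$, while
$N=4ab(x+y-2xy)\ge2ab\min(x+y,2-x-y)$. The same estimate applies to a difference of rearrangements, so for balanced $w,w'$
\begin{equation}\label{Mlip}
 |M_{s,r}(w)-M_{s,r}(w')|\le (ab)^{-1}N_{s,r}\,\|w-w'\|_\infty .
\end{equation}

For rational $c$, multiply $\zeta$ by indicators of sets of $\omega$ and use a countable dense set of test vectors on a block.
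This shows that (\ref{dual}) holds in $\V$ if and only if it holds on almost every block.
\end{proof}

For $c=0$, balance on almost every block means that the state is even, and we recover the formula
$\rho=\|\partial_xf_0+f_1\|_\infty$ of Ref.~\cite{FO}, rescaled to unit length. For irrational $c$, every state with bounded
slope and velocity has finite $\rho$.

\section{The averaged dry-friction flow}\label{sec:average}

For a continuous convex function $H$ on a Hilbert space, the inclusion $\dot w\in-\partial H(w)$ has a unique Lipschitz solution
$S_\tau w$, $\tau\ge0$, from each initial point, and the maps $S_\tau$ are $1$-Lipschitz \cite[Theorem~3.1]{Br}. In our case,
on $\V$ or on a block, the inclusion reads
\begin{equation}\label{flow}
 \dot w=-\nabla^*U,\qquad U\in\sign\nabla w .
\end{equation}
We solve it for data with finitely many values, and then show that it governs the string at large amplitude.

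\subsection{Clusters and gaps}

Let $w$ take finitely many values on a block. Think of the values of $p$ and $q$ as positions of particles of two species
on a vertical line. Put
\[
 F(z)=|\{p>z\}|-a,\qquad G(z)=|\{q>z\}|-b .
\]
As $z$ decreases, $(F,G)$ runs through an increasing chain of points from $(-a,-b)$ to $(a,b)$. We call these points the
\emph{gaps}. The particles at one position form a \emph{cluster}. It has a gap $(s_1,r_1)$ just above it and a gap
$(s_2,r_2)$ just below it. For a function $h$ of two variables we write $[h]=h(s_2,r_2)-h(s_1,r_1)$.

On pairs of particles from different clusters, (\ref{flow}) forces $U=\pm1$. On pairs from one cluster we take $U$ constant.
The particles of the cluster then have velocities
\[
 \dot p=r_1+r_2-U(r_2-r_1),\qquad \dot q=s_1+s_2+U(s_2-s_1).
\]
There are three cases.
\begin{enumerate}
\item[(a)] A \emph{pure} cluster contains only one species. It moves with velocity $2V$, where $V=r_1=r_2$ for the species $p$
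and $V=s_1=s_2$ for the species $q$.
\item[(b)] The cluster is \emph{mixed}, and $[s_1,s_2]$ meets $[r_1,r_2]$. The number $U=(r_1+r_2-s_1-s_2)/[F+G]$ lies in
$[-1,1]$ and makes the two velocities equal. The cluster moves as a whole with velocity $2V$, where
$V\in[s_1,s_2]\cap[r_1,r_2]$.
\item[(c)] The cluster is mixed, and the intervals are disjoint. If $s_2<r_1$, take $U=1$, so that $\dot p=2r_1>2s_2=\dot q$. If
$r_2<s_1$, take $U=-1$, so that $\dot p<\dot q$. The cluster splits at once into two pure ones, in the order that agrees with
the sign of $U$.
\end{enumerate}
In cases (a) and (b) one checks that
\begin{equation}\label{RH}
 V\,[F+G]=[FG].
\end{equation}
Clusters move uniformly until some of them collide, and the same rules are then applied to their union. Level sets of $p$
may merge, but they never break up or overtake one another. The same holds for $q$.

\begin{lemma}\label{clusters}
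There are finitely many collisions, and the resulting motion is $S_\tau w$. A gap $(F,G)$ with $F\le G$ that exists just after
a collision either existed just before it, or replaces a gap $(F',G')$ with $F'<F$ and $G'>G$. If $w$ is balanced, the motion
reaches $0$ in finite time.
\end{lemma}

\begin{proof}
A collision without splitting lowers the number of clusters and creates no gap. Suppose that the union splits, with
$s_2<r_1$. None of the arriving clusters can be of type (b), so all are pure. Those of the species $p$ have $V\ge r_1$, and
those of the species $q$ have $V\le s_2$. Just before the collision the former were therefore below the latter, so that
$(s_1,r_2)$ was a gap. The only new gap is $(s_2,r_1)$. The case $r_2<s_1$ is symmetric and creates a gap with $F>G$. This
proves the second assertion.

The number of clusters never grows at a collision. Once it has stabilized, each collision replaces one gap by a gap with
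smaller $|G-F|$. All gaps lie in a fixed finite set, so the collisions cease. The motion satisfies (\ref{flow}), and hence
equals $S_\tau w$.

Along it, $\frac d{d\tau}\|w\|^2=-2H(w)\le0$. The final constant velocities must therefore vanish, and then $H(w)=0$. So $p$
and $q$ equal one and the same constant. Since (\ref{flow}) preserves balance, this constant is $0$ for balanced data.
\end{proof}

\subsection{Passage to large amplitude}

\begin{theorem}\label{averaging}
For all $w\in\V$ and $\tau\ge0$ we have $\lambda^{-1}\Phi_{\lambda\tau}(\lambda w)\to S_\tau w$ in $\V$ as $\lambda\to\infty$.
Consequently, $\theta(\F)=\inf\{\tau:S_\tau w=0\}$, where $w$ represents $\F$.
\end{theorem}

\begin{proof}
Both sides are $1$-Lipschitz in $w$, so we may assume that $p$ and $q$ are step functions. Apply Lemma~\ref{clusters} on each
block. For rational $c$ the block data are constant on each of finitely many intervals of $\omega$. In all cases we obtain
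step functions $U_\tau$, piecewise constant in $\tau$ with finitely many switches, for which (\ref{flow}) holds pointwise.

Let $\tilde w(t)$ be the motion from $\lambda w$ under the control $\tilde u(t)=-U_{t/\lambda}(\ell(t))$. By Lemma~\ref{weyl},
$\tilde w(t)=\lambda S_{t/\lambda}w+o(\lambda)$ in the supremum norm, uniformly for $t\le\lambda\tau$. Hence
$\tilde v=v_0+o(\lambda)$, where
\[
 v_0(t)=\lambda(\nabla S_{t/\lambda}w)(\ell(t)),\qquad \tilde u\in-\sign v_0 .
\]
Let $u,v$ belong to the dry-friction motion from $\lambda w$. Then $(u-\tilde u)(v-v_0)\le0$, and (\ref{energy}) gives
\[
 \|\Phi_{\lambda\tau}(\lambda w)-\tilde w(\lambda\tau)\|^2\le16ab\int_0^{\lambda\tau}|v_0-\tilde v|\,dt=o(\lambda^2).\qedhere
\]
\end{proof}

For rational $c$ the flow $S_\tau$ acts block by block. This is true for step functions by construction, and in general by
the Lipschitz property. So $\theta(\F)$, like $\rho(\F)$, is the essential supremum of its values
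$\theta(w)=\inf\{\tau:S_\tau w=0\}$ on the blocks.

\section{Computation of the stopping time}\label{sec:stop}

We work on one block. For $|s|\le a$ and $|r|\le b$ with $s\le r$, put
\[
 g(x,y)=\frac{(s-x)(y-r)}{y-x}\ \mbox{ if }x<s\mbox{ and }y>r,\qquad g(x,y)=0\ \mbox{ otherwise}.
\]
With $F$ and $G$ defined as above, set
\begin{equation}\label{L}
 L_{s,r}(w)=M_{s,r}(w)+\int_\R g(F(z),G(z))\,dz .
\end{equation}

\begin{theorem}\label{stop}
For every balanced bounded pair $w$ on a block,
\begin{equation}\label{theta}
 \theta(w)=\sup_{s\le r}\ \frac{\max\{L_{s,r}(w),\,L_{s,r}(-w)\}}{N_{s,r}} .
\end{equation}
On a finite block the supremum is attained with $a+s\in\frac{2a}n\Z$ and $b-r\in\frac{2b}m\Z$.
\end{theorem}

\noindent{\bf Remark.} The origin of $g$ is as follows. Where $F$ and $G$ are smooth, they satisfy $F_\tau+2GF_z=0$ and
$G_\tau+2FG_z=0$. This is the Chaplygin--Born--Infeld system (see Ref.~\cite{Bre}), which has the classical conserved densities
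$(\phi(F)+\psi(G))/(G-F)$. The functions $e$ and $\tilde e$ below are of this form. Mixed clusters can violate these conservation
laws. The point of the next lemma is that the defect has a sign, and that it vanishes for a suitable $(s,r)$.

\begin{lemma}\label{rate}
Let $w$ take finitely many values. Between collisions, $\dot L_{s,r}\ge-N_{s,r}$. Equality holds in each of two cases:
\begin{enumerate}
\item[(i)] $(s,r)$ is a gap;
\item[(ii)] some gap has $F<s$ and $G>r$, and no cluster has $s_1<s<s_2$ or $r_1<r<r_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that no gap has $F<s$ and $G>r$. This includes case (i), because the gaps form a chain. Then $L=M$. The order
within each species is fixed, so in the rearranged variables
\[
 \dot M=-\iint_{x<s,\,y>r}U+\iint_{x>s,\,y<r}U\ \ge\ -N .
\]
In case (i), $U=1$ in the first integral and $U=-1$ in the second, and we have equality.

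Now let $(F_0,G_0)$ be a gap with $F_0<s$ and $G_0>r$. Put $h=\min(F,s)+\min(G,r)+g(F,G)$. Summation by parts gives
$L=\sum z\,[h]$, where the sum is over the clusters and $z$ is the position. Hence $\dot L=2\sum V[h]$.

For $F<s$ we have $h=F+G+e$, where
\[
 e=-\frac{(G-s)(G-r)}{G-F}\ \mbox{ if }G>r,\qquad e=0\ \mbox{ otherwise}.
\]
We claim that $V[e]\ge[Fe]$ for every cluster above the chosen gap. For a pure $q$-cluster, $F=V$ is constant, so equality
holds. For a pure $p$-cluster, $G=V$ and $(G-F)e$ are constant, and equality holds again. For a mixed cluster,
$r_1\le V\le s_2<s\le r$. Thus $e(s_1,r_1)=0$, and
\[
 V[e]-[Fe]=(V-s_2)\,e(s_2,r_2)\ge0 .
\]
This defect vanishes unless $r_1<r<r_2$. By (\ref{RH}), the claim gives $V[h]\ge[FG+Fe]$.

For $G>r$ we have $h=s+r+\tilde e$, where
\[
 \tilde e=-\frac{(s-F)(r-F)}{G-F}\ \mbox{ if }F<s,\qquad \tilde e=0\ \mbox{ otherwise}.
\]
Every cluster below the chosen gap satisfies $V[h]=V[\tilde e]\ge[G\tilde e]$. Indeed, pure clusters give equality as before.
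For a mixed one, $s_2\ge V\ge r_1>r\ge s$. So $\tilde e(s_2,r_2)=0$, and the defect is $(r_1-V)\,\tilde e(s_1,r_1)\ge0$. It
vanishes unless $s_1<s<s_2$.

Both sums telescope. Since $e(-a,-b)=\tilde e(a,b)=0$, we obtain
\[
 \tfrac12\dot L\ \ge\ F_0G_0-ab+F_0\,e(F_0,G_0)-G_0\,\tilde e(F_0,G_0).
\]
For $F<s$ and $G>r$, direct expansion gives $Fe-G\tilde e=sr-FG$. The right-hand side therefore equals $sr-ab=-\frac12N$. In
case (ii) all the defects vanish.
\end{proof}

We also need a second expression for $L$. On the rectangle $Q=(-a,s)\times(r,b)$ put
\[
 K=-\frac{\partial^2g}{\partial x\,\partial y}=\frac{(s-x)(y-r)+(r-x)(y-s)}{(y-x)^3}\ \ge0 .
\]
Then $g(F,G)$ is the integral of $K$ over $Q\cap\{x>F,\,y<G\}$. Up to null sets, the conditions $x>F(z)$ and $y<G(z)$ mean that
$\hat p(x)\le z<\hat q(y)$. Hence
\begin{equation}\label{L2}
 L_{s,r}(w)=M_{s,r}(w)+\iint_QK(x,y)\,(\hat q(y)-\hat p(x))_+\,dx\,dy .
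\end{equation}
The total mass of $K$ is $g(-a,b)=|Q|\le N_{s,r}$, and its marginals are
\begin{equation}\label{marginals}
 \alpha(x)=\frac{(b-s)(b-r)}{(b-x)^2}\le1,\qquad \beta(y)=\frac{(a+s)(a+r)}{(a+y)^2}\le1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{stop}]
Denote the right-hand side of (\ref{theta}) by $\Theta(w)$. Let first $w\ne0$ take finitely many values. By Lemma~\ref{rate},
\begin{equation}\label{decay}
 L_{s,r}(S_\tau w)\ge L_{s,r}(w)-\tau N_{s,r} .
\end{equation}
The flow is odd and $L_{s,r}(0)=0$, so $\theta\ge\Theta$.

Just before the moment $\theta$ the state is balanced and nonzero, so it has a gap $(s,r)\ne\pm(a,b)$. Replacing $w$ by $-w$
changes the signs of all gaps, and we may assume that $s\le r$. Follow this gap backward in time by Lemma~\ref{clusters}. On
every earlier interval between collisions, either $(s,r)$ is a gap, or there is a gap with $F<s$ and $G>r$. Moreover, no
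earlier cluster has $s_1<s<s_2$ or $r_1<r<r_2$, because level sets of $p$ and of $q$ never break up. By Lemma~\ref{rate},
$\dot L_{s,r}=-N_{s,r}$ up to the moment $\theta$. Thus $\theta=L_{s,r}(w)/N_{s,r}$. On a finite block all gaps lie on the
stated grid.

A general $w$ is a uniform limit of balanced pairs $w_i$ with finitely many values. Rearrangement does not increase distances
in $L_2$ or in $L_\infty$. By (\ref{L2}) and (\ref{marginals}), each $L_{s,r}$ is continuous in $L_2$. So (\ref{decay}) passes
to the limit, and $\theta(w)\ge\Theta(w)$. By (\ref{Mlip}), (\ref{L2}) and $|Q|\le N_{s,r}$, we have
$\Theta(w_i)\to\Theta(w)$. Hence $S_\tau w=\lim S_\tau w_i=0$ for every $\tau>\Theta(w)$.
\end{proof}

\section{Asymptotic optimality and the sharp loss of time}\label{sec:ratio}

\subsection{The worst state}

The rectangle $Q$ has sides $A=a+s$ and $B=b-r$. In these terms
\[
 \Delta:=r-s=1-A-B,\qquad N=AB+(1-\nu-A)(1+\nu-B).
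\]
Call $(A,B)$ \emph{admissible} if $0<A\le1-\nu$, $0<B\le1+\nu$ and $A+B\le1$. For rational $c$ we require in addition that
$A$ be a multiple of $(1-\nu)/n$ and $B$ a multiple of $(1+\nu)/m$. In that case the sides of $Q$ split into cells of these
lengths, and a bar denotes the replacement of a function by its mean on each cell. For irrational $c$ the bar does nothing.
Put
\[
 \bar\Lambda(A,B)=\iint_Q(1-\bar\alpha(x)-\bar\beta(y))_+\,dx\,dy .
\]
Without the bars this is the function $\Lambda$ of (\ref{Lambda}), written in other coordinates. Since $\alpha$ and $\beta$
both have integral $AB$,
\begin{equation}\label{mean}
 \iint_Q(1-\bar\alpha-\bar\beta)\,dx\,dy=\Delta\,AB .
\end{equation}

\begin{theorem}\label{ratio}
For all $|c|<1$ and $|\nu|<1$,
\[
 \kappa(c,\nu)=1+\sup\ \frac{2\bar\Lambda(A,B)}{AB+(1-\nu-A)(1+\nu-B)} .
\]
The supremum is over admissible pairs, and is zero if there are none.
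\end{theorem}

\begin{proof}
It suffices to consider one block, since the same data may be placed on every block. By Theorems~\ref{mintime} and~\ref{stop},
both times depend only on the rearrangements. So we work on $(-a,a)\times(-b,b)$ with nonincreasing $p,q$, constant on the
cells if $c$ is rational. Since $\rho(-w)=\rho(w)$, we have to find the best bound for $L_{s,r}(w)/N_{s,r}$ when $\rho(w)\le1$.
If $Q$ is empty, then $L=M\le N$. Let therefore $(A,B)$ be admissible.

For a measurable $E\subset Q$, let $\alpha_E,\beta_E$ be the marginals of $K1_E$, and let $\mu_E$ be its total mass. Put
\[
 \zeta_E=\bigl((1-\bar\alpha_E)1_{x<s},\ \ 1_{y<r}+\bar\beta_E1_{y>r}\bigr).
\]
By (\ref{L2}), $L_{s,r}(w)=\max_E\langle w,\zeta_E\rangle$. We compute $H(\zeta_E)$ over the four rectangles cut out by the
lines $x=s$ and $y=r$. The three rectangles other than $Q$ contribute
\[
 (a-s)(b+r)+(b+r)\mu_E+(a-s)\mu_E .
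\]
The rectangle $Q$ contributes
\[
 \iint_Q|1-\bar\alpha_E-\bar\beta_E|=|Q|-(b-r)\mu_E-(a+s)\mu_E+2\iint_Q(\bar\alpha_E+\bar\beta_E-1)_+ .
\]
Altogether,
\[
 H(\zeta_E)=N+2\Delta\,\mu_E+2\iint_Q(\bar\alpha_E+\bar\beta_E-1)_+ .
\]
This increases with $E$. By (\ref{mean}), its value for $E=Q$ is $N+2\bar\Lambda$. Now (\ref{dual}) gives
$L_{s,r}(w)\le N+2\bar\Lambda$.

To attain the bound, write $\zeta_Q=(\varphi,\psi)$. By (\ref{marginals}), both $\varphi$ and $\psi$ are nonincreasing. Take
\[
 p(x)=\int_{-b}^b\sign(\varphi(x)-\psi(y))\,dy,\qquad q(y)=\int_{-a}^a\sign(\psi(y)-\varphi(x))\,dx,
\]
choosing the value $0$ for $\sign0$. These functions are nonincreasing, and constant on the cells if $c$ is rational. The pair
$w=\nabla^*\sign\nabla\zeta_Q$ lies in $\Omega$, and $L_{s,r}(w)\ge\langle w,\zeta_Q\rangle=H(\zeta_Q)=N+2\bar\Lambda$.
\end{proof}

\noindent{\bf Example.} Let $c=\frac15$ and $\nu=0$, so that $m=3$ and $n=2$. The only admissible pair is $(\frac12,\frac13)$, and
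$\kappa(\frac15,0)=\frac{10}9$. The proof gives the block $p=(-\frac13,-1)$, $q=(1,1,0)$, for which $\rho=1$. The rules of
Section~\ref{sec:average} confirm the value. The particles $p_1$ and $q_3$ cross at $\tau=\frac16$. Then $q_3$ sticks to $p_2$
at $\tau=\frac56$, and $p_1$ sticks to $q_1=q_2$ at $\tau=\frac{11}{12}$. The two clusters meet at $\tau=\frac{10}9$.

\subsection{Proof of Theorem~\ref{main}}

Suppose that $c$ is irrational, or that $\frac{1-\nu}n+\frac{1+\nu}m<1$. Then some admissible pair has $\Delta>0$, and
$\bar\Lambda\ge\Delta AB>0$ by (\ref{mean}). If the sum exceeds $1$, there is no admissible pair. If it equals $1$, the only
admissible $Q$ is a single cell, and $\bar\Lambda=\Delta AB=0$. This proves the criterion in~(3).

Note that $c=(m-n)/(m+n)$. For $\nu=c$ the criterion reads $m+n\le4$, which completes~(3). For $\nu=0$ it says that one of the
coprime numbers $m,n$ equals $1$, which is~(1).

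By Jensen's inequality $\bar\Lambda\le\Lambda$, and for irrational $c$ the two coincide. So (2) follows from
Theorem~\ref{ratio} and the Appendix.

For (4) we may assume $\nu>0$, since $\Lambda$ is symmetric. Write $\kappa=\kappa(c,\nu)$. From $\Lambda\le AB\le N$ we get
$\kappa\le3$. Taking $A=1-\nu$ and $B\to0$, we have $N=AB$ and $\Delta\to\nu$, so $\kappa\ge1+2\nu$.

It remains to compare $\kappa$ with $\kappa_*$. Let $N_0=\Delta+2AB\le1$ be the denominator in (\ref{kappastar}), where we may
assume $A\ge B$. If $A>1-\nu$, then $\Lambda\le\iint_Q(1-\beta)=AB(1-A)$, with $Q$ and $\beta$ taken for $\nu=0$. Hence
$2\Lambda/N_0\le\nu\le\frac12(\kappa-1)$. Otherwise $(A,B)$ is admissible, and
\[
 N=N_0+\nu(B-A)-\nu^2\le(1-\nu^2)N_0 .
\]
Hence $2\Lambda/N_0\le(1-\nu^2)(\kappa-1)$. Thus $\kappa_*-1\le\max(\frac12,1-\nu^2)(\kappa-1)<\kappa-1$. \qed

\section{Conclusion}\label{sec:conclusion}

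The two times (\ref{rho}) and (\ref{theta}) differ through the integral term in (\ref{L}), which accounts for particles of the
two species passing through each other. At a fixed load a block has one particle of each species, and they always stick.
For $\nu=0$ the same is true whenever one of the species consists of a single particle, and this gives the speeds in
Theorem~\ref{main}(1). At all other speeds crossings occur, and no law of the form (\ref{friction}) is asymptotically
optimal. Still, for $\nu=0$ the loss is at most $13.6$ per cent of the minimum time.

Our results concern the leading order along rays $\lambda\F$, in the energy norm. We do not claim that the string comes to
rest exactly, or that the convergence is uniform over all bounded shapes.

\section*{APPENDIX. Bounds for the constant $\kappa_*$}

We show that $R=2\Lambda/(\Delta+2AB)$ satisfies $0.135<\sup R\le0.136$. By continuity we may assume $\Delta=1-A-B>0$.

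\subsection*{Reduction to one variable}
In (\ref{Lambda}) substitute $1-x=\xi\sqrt{B(1-A)}$ and $1-y=\eta\sqrt{A(1-B)}$. The new variables range over
$[\xi_0,\xi_1]\times[\eta_0,\eta_1]$, where
\[
 \xi_0^2=\frac{1-A}B,\quad \eta_0^2=\frac{1-B}A,\quad \xi_1^2=\frac1{B(1-A)},\quad \eta_1^2=\frac1{A(1-B)} .
\]
Put $W=\xi_0\eta_0>1$. By (\ref{mean}),
\begin{equation}\label{R}
 R=\frac2{1+W^2}\left(\Delta+W\int_{\xi_0}^{\xi_1}\!\!\int_{\eta_0}^{\eta_1}(\xi^{-2}+\eta^{-2}-1)_+\,d\eta\,d\xi\right).
\end{equation}
For $\xi_0,\eta_0\ge1$, let $P(\xi_0,\eta_0)$ be this double integral with infinite upper limits. It is nonincreasing in each
argument, and
\[
 P=2(\phi-\sin\phi)-\xi_0\eta_0(1-\cos\phi)^2,\qquad \phi=\left(\arcsin\eta_0^{-1}-\arccos\xi_0^{-1}\right)_+ .
\]
Indeed, both sides tend to $0$ as $\xi_0\to\infty$, and both have $\xi_0$-derivative
$-\eta_0^{-1}\bigl(1-\eta_0(1-\xi_0^{-2})^{1/2}\bigr)_+^2$. In particular, $P(1,1)=\pi-3$.

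Let $k=\sqrt{(\xi_0^2-1)(\eta_0^2-1)}$. Then $k\le W-1$, with equality for $A=B$. Also $\Delta=k^2/(W^2-1)$ and
$W\sin\phi=(1-k)_+$. So the upper bound
\[
 \hat R=\frac{2(\Delta+WP)}{1+W^2}\ \ge R
\]
is a function of $W$ and $k$. For fixed $W$,
\[
 \frac\partial{\partial k}(\Delta+WP)=2k\left(\frac1{W^2-1}+1-\frac1{\cos\phi}\right).
\]
The bracket is nondecreasing in $k$, so $\hat R$ is largest at $k=0$ or at $k=W-1$. Writing $W=1+t^2$, we get
\begin{equation}\label{ends}
 \hat R\le\max\{P(1,W),\,R_1(t)\},\qquad R_1(t)=\frac{2(\sigma+Wj)}{1+W^2},\qquad \sigma=\frac{t^2}{2+t^2}.
\end{equation}
Here $j=\pi-3-t^2+4t-4\arctan t$ for $0\le t\le1$, and $j=0$ for $t\ge1$. For $t\le1$ it follows that
\begin{equation}\label{small}
 R_1(t)\le\sigma+j\le\pi-3-\tfrac12t^2+\tfrac43t^3 .
\end{equation}

\subsection*{The lower bound}
Take $A=B$ and $t=0.9$. In the quadrant $\xi,\eta\ge\sqrt{1.81}$ the integrand of (\ref{R}) vanishes unless $\xi,\eta<1.5$,
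while $\xi_1=\eta_1>2$. Hence $R=R_1(0.9)=0.13510\ldots$

\subsection*{The upper bound for $W\le1.02$}
By (\ref{ends}) and (\ref{small}), $\hat R\le\pi-3$. By symmetry assume $A\le B$. Then $B(1-A)\ge(1-\Delta^2)/4$ and
$\Delta\le\sigma<0.01$, so $\xi_1<2.001$. Also $\eta_0\le1.02$. The region $\xi>\xi_1$ is absent from (\ref{R}), and
$P(2.001,1.02)=0.00578\ldots$ Therefore
\[
 R\le\pi-3-\frac{2W}{1+W^2}\,P(2.001,1.02)<0.136 .
\]

\subsection*{The upper bound for $W\ge1.02$}
We have $P(1,W)\le P(1,1.02)=0.126\ldots$, so only $R_1$ matters. For $t\ge1$ we have $\sigma\ge\frac13$, and
$R_1=\sigma(1-\sigma)^2/(1+\sigma^2)\le\frac2{15}$.

For $t\le1$, the difference $R_1-0.136$ has the sign of $\Psi=j+\sigma/W-0.068\,(W+1/W)$. Put
\[
 Z(t)=W\frac{d\Psi}{dW}=-(1-t)^2+\frac{1.068}W-0.068\,W-\frac{1-\sigma^2}2 .
\]
On $[0,1]$ the $t$-derivatives satisfy $(1/W)''\le\frac12$, $0\le\sigma'\le\frac12$ and $\sigma\sigma''\le\frac13$. Hence
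$Z''\le-2+0.534+\frac14+\frac13<0$, and $Z$ is concave. Direct evaluation gives
\[
 Z(0.89)=0.0022\ldots,\qquad Z(0.9)=-0.0014\ldots,\qquad \Psi|_{t=0.9}=-0.0010\ldots
\]
By concavity, $\Psi$ decreases on $[0.9,1]$, so it is negative there. On $[0.89,0.9]$ we have $Z>-0.0015$, whence
$\Psi\le\Psi|_{t=0.9}+10^{-4}<0$. On $[\sqrt{0.02},0.89]$ the function $Z$ can change sign only from minus to plus, so $\Psi$
is largest at an endpoint. At the left endpoint $R_1<0.1354$ by (\ref{small}). Thus $R_1<0.136$ whenever $W\ge1.02$, and
the proof is complete.

\end{document}
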